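# Optimal Monotone Quantum Annealing of Generic One-Dimensional Potentials: Exponent 2 in Real Time, Exponent 1 in Imaginary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest residual energy that quantum annealing can reach in a time $\tau$ when the kinetic term may only decrease. The potential is smooth, one-dimensional and confining, obeys mild growth conditions, and has a unique nondegenerate global minimum. It may have any number of local minima. In imaginary time the optimum is $(1+o(1))\hbar/4\tau$. In real time it lies between constant multiples of $\tau^{-2}$ and $(\log\tau/\tau)^{4/3}$. It equals $\tau^{-2+o(1)}$ whenever $3V''V''''\ne5(V''')^2$ at the minimum, as is the case for the tilted quartic double well and the parabolic washboard. The real-time schedules are tuned to the potential and to $\tau$. They break the $1/\tau$ limit of Stella, Santoro and Tosatti and, for every potential in the class, violate the conjecture that imaginary time is never worse than real time.

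## I. Introduction

Quantum annealing [1,2] looks for the minimum of a potential $V$ by adding a kinetic term $-\Gamma(t)\partial_x^2$ and lowering $\Gamma$ to zero in a time $\tau$. The evolution may run in real time (RT), as in a physical device, or in imaginary time (IT), as in projector Monte Carlo. Its quality is measured by the residual potential energy $\epsilon_{res}$.

Stella, Santoro and Tosatti [3] analyzed the parabolic well. For $\Gamma\propto(1-t/\tau)^\alpha$ they obtained $\epsilon_{res}\sim\tau^{-\alpha/(\alpha+2)}$ in both dynamics. They also stated that the exponent can never exceed 1, and derived this bound in IT. They treated the double well numerically and the washboard through a coarse-grained model. Finally, they conjectured that $\epsilon^{IT}_{res}\le\epsilon^{RT}_{res}$ in general.

Morita and Nishimori [4] confirmed the conjecture at large $\tau$ for gapped Hamiltonians and schedules of fixed shape. That setting excludes the present one, where the gap closes as $\Gamma\to0$. Multi-well potentials were simulated in Refs. [5–7]. The laws $\tau^{-2}$ and faster found in Refs. [6,7] measure the excess over an eigenvalue at a fixed final mass, so they leave out the zero-point energy. Convergence theorems for nonconvex potentials appear in Refs. [8,9]. The very fast rates for convex or quadratic potentials in Refs. [10,11] allow the potential term to be amplified. An IT speed limit, applied to Grover search, is given in Ref. [12]. To our knowledge, the optimum over monotone schedules at fixed $V$ has not been determined for a potential with barriers.

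We find this optimum, with its constant in IT and, for generic $V$, with its exponent in RT. The gain in RT comes from using the bottom of the well as a lens. For a parabola this is the familiar squeezing by a frequency jump [13]. The difficulty in a general well is to cancel the aberrations of the lens to every order without ever raising $\Gamma$.

Section II states the problem and the theorem. Section III treats IT. Section IV gives the RT bounds that hold for all our potentials, and Sec. V reaches the exponent 2. Section VI concludes. The lemmas are proved in the Appendices.

## II. Real-time versus imaginary-time annealing: Problem and result

Set $\hbar=1$ and put the global minimum at the origin. We assume throughout that $V\in C^\infty(\mathbb R)$, that $V$ and each of its derivatives grow at most polynomially, and that

$$V(0)=0,\qquad V(x)\ge cx^2,\qquad |V'|+|V''|\le C(1+V).\tag{1}$$

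Fix $\Gamma_0>0$. The letters $c,C$ denote positive constants that depend on $V$, on $\Gamma_0$ and on any subscripts. A *schedule* is a non-increasing, piecewise smooth function $\Gamma:[0,\tau]\to[0,\Gamma_0]$. Jumps are allowed, including a final jump to zero. The state starts in the ground state at $\Gamma_0$ and obeys

$$i\partial_t\psi=H\psi\quad\text{(RT)},\qquad -\partial_t\psi=H\psi\quad\text{(IT)},\qquad H=-\Gamma(t)\partial_x^2+V .$$

The residual energy is $\epsilon_{res}=\langle\psi,V\psi\rangle/\|\psi\|^2$ at $t=\tau$. Let $\epsilon^{RT}_{opt}(\tau)$ and $\epsilon^{IT}_{opt}(\tau)$ be its infima over all schedules.

**Theorem.** *Under these assumptions, as $\tau\to\infty$:*

*i) $\epsilon^{IT}_{opt}(\tau)=\dfrac{1+o(1)}{4\tau}$.*

*ii) $c\,\tau^{-2}\le\epsilon^{RT}_{opt}(\tau)\le C(\log\tau/\tau)^{4/3}$.*

*iii) If $3V''(0)V''''(0)\ne5V'''(0)^2$, then $\epsilon^{RT}_{opt}(\tau)\le C_\eta\,\tau^{-2+\eta}$ for every $\eta>0$.*

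By i), the schedules that realize the upper bound in ii) have $\epsilon_{res}^{RT}/\epsilon_{res}^{IT}\to0$. The conjectured inequality therefore fails for every such potential.

Part iii) covers the double well $V_0(x^2-1)^2+\delta x$ with $V_0>0$ and $\delta\ne0$, after shifting $x$ and $V$. Indeed, there $3V''V''''-5(V''')^2=-V_0^2(2016x^2+288)$. It also covers the washboard $kx^2/2+A(1-\cos qx)$ with $k,A,q>0$, where $V'''(0)=0$ and $V''''(0)<0$.

Rescale $x$ so that $V''(0)=1$. The condition in iii) then reads $\kappa\ne0$, where

$$\kappa=\tfrac1{48}\left[3V''''(0)-5V'''(0)^2\right].$$

Write $\Gamma=h^2/2$ and $\Gamma_0=h_0^2/2$. Let $E_j(h)$ and $\varphi_j(h)$ be the simple eigenvalues and real normalized eigenfunctions of $H_h=-\frac12h^2\partial_x^2+V$.

We measure errors in the energy norm $\|u\|_h=\langle u,H_hu\rangle^{1/2}$, which dominates $\|V^{1/2}u\|$. RT evolution does not increase this norm, because $d\langle H\rangle/dt=\dot\Gamma\|\psi'\|^2\le0$ and jumps only lower it. Duhamel's formula gives

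$$\|w(t)\|_{h(t)}\le\|w(0)\|_{h(0)}+\int_0^t\|(i\partial_{t'}-H)w\|_{h(t')}\,dt'.\tag{2}$$

We need the following spectral facts (Appendix A). Let $e_j$ be the normalized eigenfunctions for the potential $x^2/2$ at the same $h$.

**Lemma 1.** *Let $n$ be large and $0<h\le n^{-10}$.*

*(a) For $j\le2n$, uniformly and with a constant $\kappa_0$,*

$$E_j=h(j+\tfrac12)+h^2\left[\kappa(j+\tfrac12)^2+\kappa_0+O(n^{-1/2})\right].$$

*(b) For $j\le n$ and suitable signs, $\|\varphi_j-e_j\|_h\le Chn^2$ and $|\langle\varphi_{j+2},h\partial_h\varphi_j\rangle|\ge(j+1)/5$.*

*(c) Fix $N$, let $n$ be large in terms of $N$, and put $a=\sqrt{nh}$. There are a normalized combination $\Psi$ of the $\varphi_j$ with even $j\le n$, and a function $u$ supported in $\big||x|/a-1\big|\le n^{-1/4}$, such that*

$$\|\Psi-u\|_h\le n^{-N},\qquad\|u\|\le2,\qquad\|u'\|\le C/h .$$

Taking $n$ fixed gives $E_0=h/2+O(h^2)$. Together with continuity in $h$, it also gives $ch\le E_0\le Ch$ and $E_1-E_0\ge ch$ for all $h\le h_0$.

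### A. The parabola: a first example

Let $V=x^2/2$. Drop $h$ at once to $\mu=\pi/2\tau\le h_0$ and hold it there. With $p=-i\partial_x$, the Heisenberg equations give $x(t)=x\cos\mu t+\mu p\sin\mu t$. Hence $x(\tau)=\mu p$. Since $\langle p^2\rangle=1/2h_0$ initially,

$$\epsilon^{RT}_{res}=\frac{\pi^2}{16h_0\tau^2}.$$

In IT the Gaussian calculation of Ref. [3] gives $\epsilon_{res}\ge1/[4(\tau+1/h_0)]$ for every schedule. RT does better because all classical particles released from rest reach the origin at the same instant.

## III. Imaginary time: a universal optimum

We prove part i). If $\Gamma=0$ for $t>0$, the final density is proportional to $e^{-2\tau V}\varphi_0(h_0)^2$. Laplace's method gives $\epsilon_{res}=(1+o(1))/4\tau$. It remains to show that no schedule does better.

Fix $0<\delta<\min(1,\Gamma_0)$. Extend the evolution to $t<0$ as the stationary solution at $\Gamma_0$. Put

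$$t_*=\sup\{t\le\tau:\Gamma(t)\ge\delta\},\qquad t_0=t_*-1,$$

and normalize the positive function $\phi=\psi(t_0)$ to $\|\phi\|=1$. The Feynman–Kac formula reads

$$\psi(x):=\psi(x,\tau)=\mathbb E_x\big[e^{-A}\phi(Y_{t_0})\big],\qquad A=\int_{t_0}^\tau V(Y_t)\,dt .$$

Here $Y$ runs backward from $Y_\tau=x$ with independent Gaussian increments of variance $2\Gamma\,dt$.

**The norm.** The normalized energy does not increase in IT, since its derivative is $\dot\Gamma\langle p^2\rangle-2\,\mathrm{Var}H$. Thus $\|x\phi\|\le C$ and $\|\phi'\|^2\le C/\delta$. So $\phi\le C_\delta$, and at least half of the mass of $\phi^2$ lies in a fixed interval $[-R,R]$ with $R\ge1$. It follows that $\int_{-R}^R\phi\ge c_\delta$.

On $[t_0,t_*]$ the total variance lies in $[2\delta,2\Gamma_0]$. Keeping only paths inside $[-R-1,R+1]$ gives $\psi(x,t_*)\ge c_\delta$ for $|x|\le1$. After $t_*$, keep only paths inside $|x|\le\delta^{1/4}$. On that interval both $V$ and the lowest Dirichlet eigenvalue of $-\Gamma\partial_x^2$ are at most $C\sqrt\delta$. Therefore

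$$\|\psi\|\ge c_\delta\,e^{-C\sqrt\delta\,\tau}.$$

Let $\mathbb Q_x$ be the path law reweighted by $e^{-A}\phi(Y_{t_0})/\psi(x)$. Let $\mathbb Q$ be its average over $x$ with density $\psi^2/\|\psi\|^2$. The heat semigroup is an $L^2$ contraction, so

$$\mathbb Q[e^A]=\|\psi\|^{-2}\int\psi(x)\,\mathbb E_x[\phi(Y_{t_0})]\,dx\le\|\psi\|^{-1}.$$

Jensen's inequality yields

$$\mathbb Q[A]\le C\sqrt\delta\,\tau+C_\delta.\tag{3}$$

**The momentum.** Shift the path by $b\vartheta(t)$, where $\vartheta=\min(1,t-t_0)$. By the Cameron–Martin formula,

$$\psi(x+b)=\mathbb E_x\Big[e^{-\int V(Y_t+b\vartheta)\,dt+bM-b^2I/2}\,\phi(Y_{t_0})\Big].$$

Here $M$ is a centered Gaussian variable of variance $I=\int_{t_0}^{t_*}dt/2\Gamma\le1/2\delta$. In particular $\psi$ is smooth.

Apply Jensen's inequality under $\mathbb Q_x$ to $\psi(x\pm b)/\psi(x)$ and add the two logarithms. The terms in $M$ cancel. Dividing by $b^2$ and letting $b\to0$ gives

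$$-(\log\psi)''(x)\le\frac1{2\delta}+\mathbb Q_x\int_{t_0}^\tau|V''(Y_t)|\,dt .$$

Integrate this against $\psi^2$. With a cutoff $\chi$, the left side becomes $2\int\chi\psi'^2-\frac12\int\chi''\psi^2$, which tends to $2\|\psi'\|^2$ as the cutoff is removed. On the right, Eq. (1) and $V''(0)=1$ imply $|V''|\le1+C(\sqrt V+V)$. The Cauchy–Schwarz inequality and Eq. (3) then give

$$2\|\psi'\|^2/\|\psi\|^2\le\tau\,[1+C\delta^{1/4}+o(1)],$$

uniformly in the schedule.

**Conclusion.** The variational principle for $H_h$ at $h=1/\tau$ gives

$$\epsilon_{res}\ge E_0(1/\tau)-\frac{\|\psi'\|^2}{2\tau^2\|\psi\|^2}\ge\frac{1-C\delta^{1/4}-o(1)}{4\tau}.$$

Since $\delta$ is arbitrary, part i) follows. ∎

## IV. Real time: a speed limit and a simple lens

### A. No schedule beats $\tau^{-2}$

The translation $\mathcal T_bu(x)=u(x-b)$ commutes with the kinetic term. By Eq. (1), $\log(1+V)$ is Lipschitz. Hence, for $0<b\le1$,

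$$|V(x)-V(x-b)|\le Cb\sqrt{1+V(x)}\sqrt{1+V(x-b)} .$$

Since $\langle V\rangle\le E_0(h_0)$ at all times,

$$\Big|\frac d{dt}\langle\mathcal T_b\rangle\Big|=|\langle[V,\mathcal T_b]\rangle|\le Cb .$$

Initially $|1-\langle\mathcal T_b\rangle|\le Cb$. For $b=c/\tau$ with $c$ small, we conclude that $|\langle\mathcal T_b\rangle|\ge1/2$ at time $\tau$. The identity $[x,\mathcal T_b]=b\mathcal T_b$ then gives $b/2\le2\|x\psi\|$. As $V\ge cx^2$, the lower bound in ii) follows. ∎

### B. Focusing the ground state

Our schedules have two stages. A slow stage prepares a state in the correct well, and a lens then focuses it. The first stage is controlled by an adiabatic estimate (Appendix B).

**Lemma 2.** *Run the ramp $h(t)=h_0e^{-t/T}$ until it reaches a value $h$. Up to a phase, the state is then within $C/(T\sqrt h)$ of $\varphi_0(h)$ in the energy norm.*

A *lens* is a non-increasing step function $g:[0,S]\to(0,1]$. Running it at speed $\mu$ means using the schedule $h(t)=\mu\sqrt{g(\mu t)}$ for a time $S/\mu$. Call the resulting propagator $U$. In the variable $s=\mu t$, this is a quantum evolution with Planck constant $\mu$. Its classical flow $\Phi_s$ solves

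$$dx/ds=g(s)\,\xi,\qquad d\xi/ds=-V'(x).$$

Let $X(x,\xi)$ be the position component of $\Phi_S$.

Fix a sufficiently large integer $k$, depending only on $V$. Call $q\in C_c^\infty(\mathbb R^2)$ an *aperture with bound $\Lambda$* if the following holds for $f=q$ and for $f=Xq$: every function $f\circ\Phi_s^{-1}$, $0\le s\le S$, is supported in $[-1,1]^2$ and has $C^k$ norm at most $\Lambda$. Appendix C proves this form of Egorov's theorem [14].

**Lemma 3.** *Let $0<\mu\le1$ and $u\in H^1$. If $q$ is an aperture with bound $\Lambda$ and $q(x,0)=1$ on the support of $u$, then*

$$\|V^{1/2}Uu\|\le C\|X(x,0)u\|+C\Lambda(1+S)\,\mu\,(\|u\|+\|u'\|).$$

To prove the upper bound in ii), spend a time $\tau/2$ on the ramp, down to $h=(\log\tau/\tau)^{2/3}$. Then run the lens $g=1$, $S=\pi/2$ at speed $\mu=\pi/\tau\le h$. This lens has $X(x,0)=O(x^2)$, and a fixed cutoff near the origin is an aperture.

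Let $u$ be the Gaussian $e_0$, cut off at a small fixed distance. By Lemma 1(b) with $n$ fixed, $\|\varphi_0-u\|_h\le Ch$. Also $\|x^2u\|\le Ch$ and $\|u'\|\le Ch^{-1/2}$. Equation (2) and Lemmas 2 and 3 give

$$\sqrt{\epsilon_{res}}\le C\Big(h+\frac{\log\tau}{\tau\sqrt h}\Big)\le C\Big(\frac{\log\tau}\tau\Big)^{2/3}.\qquad∎$$

## V. Role of anharmonicity: reaching the exponent 2

One might try to improve the lens until $X(x,0)$ vanishes to high order at $x=0$. This is impossible in general. Take $V=x^2/2+x^4$, and expand the ray starting at $(x,0)$ as $x(x_1,\xi_1)+x^3(x_3,\xi_3)+\cdots$. For every $g$,

$$\frac d{ds}(\xi_1x_3-x_1\xi_3)=4x_1^4 .$$

So $x_1(S)$ and $x_3(S)$ cannot both vanish. This is an analogue of Scherzer's theorem on spherical aberration in electron optics [15].

We avoid the obstruction by first moving the wavefunction away from the minimum, into the two narrow packets of Lemma 1(c). Anharmonicity makes this possible, because it separates the transition frequencies (Appendix B).

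**Lemma 4.** *Let $\kappa\ne0$ and let $n$ be large and even. There is $h_1\in[cn^{-30},n^{-10}]$ with the following property. Let $\Psi$ be any normalized combination of the $\varphi_j(h_1)$ with even $j\le n$, and let $T\ge1$. Then some schedule from $h_0$ to $h_1$, of duration at most $CT\log n$, prepares $\Psi$ up to a phase, with error at most $n^C/T$ in the energy norm.*

Away from the origin, anharmonicity also allows the aberrations of both packets to be cancelled to any order (Appendix D).

**Lemma 5.** *Let $\kappa\ne0$ and fix $N$. For every sufficiently small $a>0$ there is a lens with $S\le C_Na^{-2}$ such that*

$$|X(x,0)|\le C_N(d+a)^N\quad\text{whenever}\quad d=\big||x|/a-1\big|\le c_N .$$

*It has an aperture with bound $C_Na^{-k}$ that equals 1 at all these points $(x,0)$.*

We can now prove part iii). Fix a large $N$, and let $n$ be an even integer within 2 of $\tau^{4/N}$. Take $h_1$ from Lemma 4. Take $a$, $\Psi$ and $u$ from Lemma 1(c) at $h=h_1$, so that $cn^{-29/2}\le a\le n^{-9/2}$.

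Prepare $\Psi$ with $T=\tau/n$. This takes less than $\tau/2$, and we fill the rest of the first half by waiting initially at $\Gamma_0$. In the second half, run the lens of Lemma 5 at speed

$$\mu=2S/\tau\le C_Nn^{29}/\tau .$$

For $N>236$ and large $\tau$ we have $\mu\le h_1$, so the whole schedule is non-increasing.

On the support of $u$ we have $|X(x,0)|\le C_Nn^{-N/4}$. By Eq. (2) and Lemma 3,

$$\sqrt{\epsilon_{res}}\le\frac{n^{C+1}}\tau+n^{-N}+C_Nn^{-N/4}+\frac{C_Na^{-k-4}}{h_1\tau}\le C_N\Big(n^{-N/4}+\frac{n^K}\tau\Big).$$

The exponent $K$ does not depend on $N$. Hence $\epsilon_{res}\le C_N\tau^{-2+8K/N}$, and taking $N$ large proves iii). ∎

## VI. Summary and conclusions

For the potentials of Sec. II with $\kappa\ne0$, the best monotone annealing has exponent exactly 2 in real time and exactly 1 in imaginary time. Barriers change neither exponent, and they do not change the IT constant $1/4$. They do affect how large $\tau$ must be before these laws apply.

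The RT schedules use knowledge of $V$, and their shape depends on $\tau$. The schedule in ii) needs only $V''(0)$, while the one in iii) needs the low-lying spectrum and the shape of the well. The theorem thus describes the limits of the dynamics, and is not an algorithm for an unknown landscape. For general potentials with $\kappa=0$ we have shown only that the RT exponent lies between $4/3$ and 2. We also do not know whether the loss $\tau^\eta$ in iii) can be removed.

## Appendix A: The low-lying spectrum

We prove Lemma 1 by the usual normal-form expansion (compare Ref. [16]). In the variable $y=x/\sqrt h$,

$$H_h/h\sim\mathcal N+\sum_{l\ge1}h^{l/2}v_ly^{l+2},\qquad\mathcal N=\tfrac12(y^2-\partial_y^2),\qquad v_l=\frac{V^{(l+2)}(0)}{(l+2)!}.$$

Put $U_0=1$ and solve recursively

$$[\mathcal N,U_i]-D_i=\sum_{l=1}^{i-1}U_{i-l}D_l-\sum_{l=1}^iv_ly^{l+2}U_{i-l}.$$

To do so, expand the right side in creation and annihilation operators. The monomials that commute with $\mathcal N$ determine $D_i$, a polynomial in $\mathcal N$. The others determine $U_i$. By induction, both have degree at most $3i$ in $(y,\partial_y)$.

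Let $\mathcal U=\sum_{i\le M}h^{i/2}U_i$ and $\lambda=h^{1/2}n^{3/2}\le n^{-7/2}$. Let $\tilde E_j$ be the eigenvalue of $h(\mathcal N+\sum_{1\le i\le M}h^{i/2}D_i)$ on $e_j$. For $j\le2n$, a fixed operator of degree $d$ maps $e_j$ to a vector of norm $O(n^{d/2})$. Taylor's theorem and the polynomial growth of the derivatives of $V$ therefore give

$$\|(H_h-\tilde E_j)\,\mathcal Ue_j\|\le C_Mh\lambda^{M+1},\qquad\|\mathcal Ue_j-e_j\|\le C_M\lambda .$$

So there is an eigenvalue within $C_Mh\lambda^{M+1}$ of each $\tilde E_j$.

To identify it, use a quadratic partition of unity at the scale $|x|\sim h^{1/3}$. The localization error is $O(h^{4/3})$. In the inner region $V\ge(1-Ch^{1/3})x^2/2$, and in the outer region $V\ge ch^{2/3}\gg nh$. The min–max principle gives

$$E_j\ge h\big(j+\tfrac12-Cnh^{1/3}\big)\qquad(j\le2n+1).$$

By counting, the eigenvalue near $\tilde E_j$ is $E_j$. For $M=2$, second-order perturbation theory gives $D_1=0$ and $D_2=(\frac32v_2-\frac{15}4v_1^2)\mathcal N^2+\kappa_0=\kappa\mathcal N^2+\kappa_0$. Since $h\lambda^3\le h^2n^{-1/2}$, part (a) follows.

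Let $\Pi_j$ project onto $\varphi_j$. The level spacing is at least $h/2$, so the spectral theorem gives

$$\|(1-\Pi_j)\,\mathcal Ue_j\|\le C_M\lambda^{M+1},\qquad\|(1-\Pi_j)\,\mathcal Ue_j\|_h\le C_M\sqrt{hn}\,\lambda^{M+1}.\tag{A1}$$

Hence $\|\varphi_j-e_j\|_h\le C\sqrt{hn}\,\lambda=Chn^2$, and

$$\langle\varphi_{j+2},V\varphi_j\rangle=h\big[\tfrac14\sqrt{(j+1)(j+2)}+O(n\lambda)\big].$$

Because $h\partial_hH_h=2(H_h-V)$, differentiating the eigenvalue equation gives

$$\langle\varphi_{j+2},h\partial_h\varphi_j\rangle=\frac{2\langle\varphi_{j+2},V\varphi_j\rangle}{E_{j+2}-E_j}.$$

This proves (b).

For (c), let $G=\sum G_je_j$ be the normalized sum of the two Gaussians $e^{-(y\pm\sqrt n)^2/2}$. The odd coefficients vanish, and $|G_j|^2$ is at most twice the Poisson weight of mean $n/2$. The part with $j>n$ is therefore exponentially small, even with polynomial weights.

The vector $\Psi_*=\sum_{j\le n}G_j\Pi_j\mathcal Ue_j$ has norm $1+o(1)$. By Eq. (A1),

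$$\|\Psi_*-\mathcal UG\|_h\le C_M(n\lambda^{M+1}+e^{-cn}).$$

Since $\mathcal U$ is a differential operator, $\mathcal UG$ consists of the same two Gaussians multiplied by polynomials in $y$ and $\sqrt n$. Cutting it off smoothly to $\big||y|-\sqrt n\big|\le n^{1/4}$ costs at most $C_Me^{-c\sqrt n}$. Take $M=N$, and divide $\Psi_*$ and the cut-off function by $\|\Psi_*\|$ to obtain $\Psi$ and $u$. Finally, $\|u'\|\le\sqrt2\|u\|_h/h\le C/h$. ∎

## Appendix B: Preparing states with a decreasing kinetic term

Put $\sigma=-\log h$, and let a prime denote $\partial_\sigma$ in this Appendix. The operators $H_h$ form an analytic family of quadratic forms, since changing $\sigma$ by a complex number $w$ changes $\langle u,Hu\rangle$ by at most $|e^{-2w}-1|\,\|u\|_h^2$. We bound derivatives of eigenfunctions and resolvents by the resolvent series and Cauchy's estimates (Ref. [17], Ch. VII, §4).

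### 1. The plain ramp (Lemma 2)

Let $R$ be the reduced resolvent of $H$ at $E_0$, and let $\dot\vartheta_0=E_0$. Since $\dot\sigma=1/T$ and $\varphi_0'\perp\varphi_0$,

$$(i\partial_t-H)\,e^{-i\vartheta_0}\big(\varphi_0+iT^{-1}R\varphi_0'\big)=-T^{-2}e^{-i\vartheta_0}(R\varphi_0')'.$$

The energy $E_0$ is of order $h$ and the gap is at least $ch$. So $\varphi_0$ and $R$ are analytic on $\sigma$-discs of fixed radius. On these discs $\|\varphi_0\|_h\le C\sqrt h$, and $R$ has norm at most $C/h$ on the energy space. Thus

$$\|R\varphi_0'\|_h+\|(R\varphi_0')'\|_h\le Ch^{-1/2}.$$

The lemma follows from Eq. (2), with $dt=T\,d\sigma$. ∎

### 2. Resonant ramps (Lemma 4)

We empty the levels of the target one at a time, working backward as Law and Eberly did [18]. Resonant averaging for Schrödinger control is treated in Ref. [19], and state preparation by modulating an anharmonic trap in Ref. [20]. Here we also need monotonicity and bounds polynomial in $n$.

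Define $\sigma_0=10\log n$ and $\sigma_{j+2}=\sigma_j+40/(j+1)$ for even $j<n$. Then $\sigma_n=30\log n+O(1)$. Set $h_1=e^{-\sigma_n}$.

Suppose the desired state at $\sigma_{j+2}$ is $\sum c_l\varphi_l$, with $l\le j+2$ even. Choose $b\in[0,\frac12]$ and a phase $\phi$, and solve

$$\dot\sigma=\frac{1+b\cos\Theta}T,\qquad\dot\vartheta_l=E_l(\sigma),\qquad\Theta=\vartheta_{j+2}-\vartheta_j+\phi$$

backward from $\sigma=\sigma_{j+2}$, $\vartheta_l=0$, until $\sigma=\sigma_j$. This piece of the schedule is monotone and lasts at most $2T(\sigma_{j+2}-\sigma_j)$.

Let $m(\sigma)=\langle\varphi_{j+2},\varphi_j'\rangle$. Keep $c_l$ constant for $l<j$, and let

$$c_j'=\tfrac b2\,m\,e^{i\phi}c_{j+2},\qquad c_{j+2}'=-\tfrac b2\,m\,e^{-i\phi}c_j.\tag{B1}$$

This rotates the pair $(c_j,e^{i\phi}c_{j+2})$ through the angle $\frac b2\int m\,d\sigma$. By Lemma 1(b), its magnitude is at least $2>\pi/2$ when $b=\frac12$. Choose $\phi$ so that the pair is real up to a common phase, with the appropriate relative sign. Then choose $b$ so that $c_{j+2}(\sigma_j)=0$.

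For $\psi_0=\sum_le^{-i\vartheta_l}c_l\varphi_l$ we have

$$(i\partial_t-H)\psi_0=\frac iT(1+b\cos\Theta)\sum_le^{-i\vartheta_l}(c_l\varphi_l)'.$$

The terms carry phases $e^{-i(\vartheta_l+\nu\Theta)}$ with $\nu=0,\pm1$. Their frequencies are $z_{l\nu}=E_l+\nu(E_{j+2}-E_j)$. The component along $\varphi_r$ is resonant in three cases:

$$(\nu,r)=(0,l),\qquad(l,\nu,r)=(j,1,j+2),\qquad(l,\nu,r)=(j+2,-1,j).$$

These components cancel by Eq. (B1).

In every other case $|E_r-z_{l\nu}|\ge ch^2$, by Lemma 1(a). Indeed, the distance is at least $h/2$ if $r\ne l+2\nu$. Otherwise it equals, for some $i\ne j$,

$$|(E_{i+2}-E_i)-(E_{j+2}-E_j)|=h^2\,|4\kappa(i-j)+O(n^{-1/2})| .$$

Write the remaining terms as $T^{-1}\sum e^{-i(\vartheta_l+\nu\Theta)}f_{l\nu}(\sigma)$. Put $w_{l\nu}=(H-z_{l\nu})^{-1}f_{l\nu}$, using the reduced resolvent in the resonant cases. Adding $T^{-1}\sum e^{-i(\vartheta_l+\nu\Theta)}w_{l\nu}$ to $\psi_0$ leaves only the residual

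$$iT^{-1}\dot\sigma\sum e^{-i(\vartheta_l+\nu\Theta)}w_{l\nu}'.$$

All the energies $E_l$ and all the spectral distances used are at least $n^{-C}$, and $|z_{l\nu}|\le C$. Cauchy's estimates on discs of radius $n^{-C}$ therefore give $\|w_{l\nu}\|_h+\|w'_{l\nu}\|_h\le n^C$. By Eq. (2), the true forward evolution follows $\psi_0$ along this piece with error at most $n^C/T$.

Apply this construction for $j=n-2,\dots,0$, starting from $\Psi$. It ends at $\sigma_0$ with $\varphi_0$ times a phase, and Lemma 2 prepares that state with error $Cn^5/T$. The errors add by Eq. (2), and the total duration is $O(T\log n)$. ∎

## Appendix C: From classical rays to the wavefunction

We prove Lemma 3. Consider operators of the form

$$\mathcal Ku(x)=\int K(x,z)\,u(x-\mu z)\,dz .$$

By Minkowski's inequality, $\|\mathcal K\|\le\int\sup_x|K|\,dz$. The operator $\mu\partial_x\mathcal K$ has the same form, with kernel $\mu K_x+K_z$. Let $\mathrm{Op}(f)$ be the operator with kernel $\check f(x,z)=(2\pi)^{-1}\int f(x,\xi)e^{iz\xi}d\xi$.

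We estimate errors in the sum of the $L^2$ norm and the energy norm. The evolution does not increase this sum. For $w$ supported in $[-1,1]$ it is at most $C(\|w\|+\mu\|w'\|)$.

Let $f$ be $q$ or $Xq$, and let $f_s=f\circ\Phi_s^{-1}$. The kinetic commutator is exactly

$$\tfrac i\mu\big[-\tfrac12\mu^2\partial_x^2,\mathrm{Op}(f_s)\big]=\mathrm{Op}(\xi\partial_xf_s)-\tfrac{i\mu}2\mathrm{Op}(\partial_x^2f_s).$$

The commutator with $V$ has kernel $[V(x)-V(x-\mu z)]\check f_s$. Its first Taylor term, multiplied by $i/\mu$, gives $-\mathrm{Op}(V'\partial_\xi f_s)$. The remainder of the bracket, with its first derivatives, is bounded for $|x|\le1$ by $\mu^2$ times a fixed polynomial in $|z|$. The decay of $\check f_s$ absorbs this polynomial once $k$ is large.

Since $\partial_sf_s+g\xi\partial_xf_s-V'\partial_\xi f_s=0$, the operator $\partial_s\mathrm{Op}(f_s)+\frac i\mu[H,\mathrm{Op}(f_s)]$ is bounded by $C\Lambda\mu$ from $L^2$ to our norm. Duhamel's formula gives

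$$\mathrm{Op}(f_S)Uu=U\,\mathrm{Op}(f)u+O(\Lambda S\mu\|u\|).$$

Moreover,

$$\mathrm{Op}(f)u-f(x,0)u=\int\check f(x,z)\,[u(x-\mu z)-u(x)]\,dz .$$

Both this function and $\mu$ times its derivative have $L^2$ norm at most $C\Lambda\mu(\|u\|+\|u'\|)$.

So $\mathrm{Op}(f_S)Uu=U[f(x,0)u]$, up to the error allowed in the lemma. For $f=q$ this replaces $Uu$ by $\mathrm{Op}(q_S)Uu$. That function is supported in $[-1,1]$, where $V\le Cx^2$. Finally, $x\,\mathrm{Op}(q_S)=\mathrm{Op}((Xq)_S)$, so the case $f=Xq$ gives the stated bound. ∎

## Appendix D: A monotone lens corrected to any order

We prove Lemma 5. We first solve an ideal model whose kicks act like the quadrupoles and sextupoles of electron-optical correctors [21]. (Corrections by several kicks are also used for matter waves [22].) We linearize the model around a closed loop, as in Coron's return method [23]. We then transfer the solution to the true dynamics by the implicit function theorem.

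The *jet* of a function of $y$ means its Taylor coefficients of order less than $N$ at $y=0$.

### 1. The ideal model

On the $(\theta,J)$ plane, consider finite compositions, or *words*, of

$$\text{drifts }\ \theta\mapsto\theta+sJ\ \ (s\ge0),\qquad\text{kicks }\ J\mapsto J+A\theta+B\theta^2 .$$

The words form a group. Indeed, a kick with $A=-2/s$, $B=0$, followed by the drift $s$, is a linear map of trace 0 and determinant 1. It has order four, so the inverse of a drift is a word.

Let $\mathcal P$ be the linear span of the polynomials $\theta\circ w$, over all words $w$. It is invariant under composition with words. These compositions are polynomial in $s$ and $B$, so $\mathcal P$ is invariant under $J\partial_\theta$ and $\theta^2\partial_J$. Applied in turn, these two operators send $\theta^l$ to $l\theta^{l+1}$. Hence $\mathcal P$ contains every $\theta^l$ with $l\ge1$, and also $J^l=(J\partial_\theta)^l\theta^l/l!$.

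We can therefore choose finitely many words $w_i$ such that the functions $\partial_y(\theta\circ w_i)(0,y)$ span all jets. Perform $w_1,w_1^{-1},w_2,w_2^{-1},\dots$ in turn, and insert a constant kick $J\mapsto J+P_i$ between $w_i$ and $w_i^{-1}$.

Let $\theta_f(y)$ be the final value of $\theta$ on the ray that starts at $(0,y)$. At $P=0$ we have $\theta_f\equiv0$. All the maps have Jacobian determinant 1, so at $P=0$

$$\partial\theta_f/\partial P_i=-\partial_y(\theta\circ w_i)(0,y).$$

Thus the derivative of the jet of $\theta_f$ with respect to $P$ is onto.

Relabel the sequence as alternating kicks $A_i\theta+B_i\theta^2+P_i$ and drifts $s_i\ge0$. Replace the kicks by

$$J\mapsto J+\tfrac12A_i\sin2\theta+\rho^{-1}B_i\sin^2\theta+\rho P_i.\tag{D1}$$

In the variables $(\theta,J)/\rho$ these maps are smooth in $\rho$, and at $\rho=0$ they are the polynomial kicks. By the implicit function theorem, for small $\rho>0$ we can choose $P$, tending to 0 with $\rho$, such that:

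**(I)** The jet of $\theta_f$ vanishes, and its derivative with respect to $P$ is onto.

Let $W$ be a given smooth function with $W(\pi/4)\ne0$. For small $\rho$ we also have:

**(II)** The linear response of that jet to additional kicks $b_iW(\theta+\pi/4)$, as a function of $b=(b_i)$, is onto.

To see this, note that in the rescaled variables these kicks tend, after division by $W(\pi/4)/\rho$, to constant kicks.

### 2. The true dynamics

Where $g$ is constant, use the velocity $v=\sqrt g\,\xi$ and the time $t=\sqrt g\,s$. The motion is then $\dot x=v$, $\dot v=-V'$. A downward jump of $g$ is a *brake*, $v\mapsto\lambda v$ with $0<\lambda\le1$. Conversely, any finite sequence of free motions and brakes defines a lens.

Let $x=\chi(\zeta)$ be the smooth local inverse of $\zeta=\mathrm{sgn}(x)\sqrt{2V(x)}$. Write $\zeta=r\cos\alpha$ and $v=-r\sin\alpha$. Free motion keeps $r$ fixed and has $\dot\alpha=1/\chi'(r\cos\alpha)$. Define

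$$\theta=\omega(r)\int_0^\alpha\chi'(r\cos\alpha')\,d\alpha',$$

with $\omega$ chosen so that $\theta=\pi$ at $\alpha=\pi$. Then $\dot\theta=\omega(r)$. Inverting the Taylor series of $\zeta$ gives $\chi'''(0)=-4\kappa$, and hence

$$\omega(r)=1+\kappa r^2+O(r^4).$$

The inverse function $\alpha(r,\theta)$ is smooth through $r=0$, where it equals $\theta$.

Suppose for now that $\chi'(\zeta)-\chi'(-\zeta)=c_*\zeta^m+\cdots$ with $c_*\ne0$, so that $m$ is odd. Then

$$\alpha(r,\theta+\pi)=\pi+\alpha(r,\theta)+r^mZ(\theta)+O(r^{m+1}),\qquad Z(\theta)=c_*\int_0^\theta\cos^m\theta'\,d\theta'.\tag{D2}$$

Put $W=Z\sin2\theta$. It satisfies $W(\theta+\pi)=-W(\theta)$ and $W(\pi/4)\ne0$. Fix $\rho$ and $P$ so that (I) and (II) hold for this $W$.

Introduce a small parameter $\beta$ and write $r=ae^{\beta J}$. Free motion for a time $t$ becomes

$$\theta\mapsto\theta+\phi+s\,\frac{\omega(ae^{\beta J})-\omega(a)}{2\kappa\beta a^2},\qquad\phi\equiv t\,\omega(a)\ (\mathrm{mod}\ 2\pi),\quad s=2\kappa\beta a^2t.\tag{D3}$$

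The brake $\lambda=e^{-\beta\gamma}$ is the time-$\gamma$ flow of

$$\dot J=-\sin^2\alpha(r,\theta),\qquad\dot\theta=\beta\,Q(r,\theta),$$

where $Q$ is smooth through $r=0$.

For the moment, treat $s$, $\phi$ and $\gamma$ as independent real parameters. Both maps then extend smoothly to a neighborhood of $a=\beta=0$. At that point they are

$$\theta\mapsto\theta+\phi+sJ,\qquad J\mapsto J-\gamma\sin^2\theta .$$

Free motion commutes with $\theta\mapsto\theta+\pi$. A brake commutes with $\alpha\mapsto\alpha+\pi$, so by Eq. (D2) it commutes with $\theta\mapsto\theta+\pi$ up to $O(a^m)$. At $\beta=0$, the shifted ray receives the additional kick $-a^m\gamma W(\theta)+O(a^{m+1})$.

### 3. Focusing both packets

Replace kick $i$ of the ideal model by eight brakes $\gamma_{i0},\dots,\gamma_{i7}$, each followed by a free motion with $\phi=\pi/4$, $s=0$. At $a=\beta=0$ this block is

$$J\mapsto J-\sum_{l=0}^7\gamma_{il}\sin^2(\theta+l\pi/4).$$

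These eight functions span $1$, $\cos2\theta$ and $\sin2\theta$. So we can reproduce Eq. (D1) with real $\gamma_{il}$ that depend affinely on $P_i$. Keep the drifts $s_i$, with $\phi=0$. End with a free motion that has $\phi=\pi/2$, $s=0$.

Particles released from rest start at $(\theta,J)=(0,y)$ on the right and at $(\pi,y)$ on the left. Let $F_+(y)$ and $-F_-(y)$ be their respective final values of $\cos\alpha$. By the approximate symmetry above,

$$G=(F_--F_+)/a^m$$

is smooth in all variables, including at $a=0$. At $a=\beta=0$,

$$F_+=-\sin\theta_f,\qquad G=-\cos\theta_f\,\big[\theta_1+Z(\theta_f+\pi/2)\big].$$

Here $\theta_1$ is the linear response of $\theta_f$ to the kicks $-\sum_l\gamma_{il}W(\theta+l\pi/4)$. By (I), the jet of $F_+$ vanishes. We make two further adjustments at $a=\beta=0$.

*Cancelling the asymmetry.* Add $b_i$ to $\gamma_{i1}$ and subtract it from $\gamma_{i5}$. This leaves $F_+$ unchanged, and it adds $-2b_iW(\theta+\pi/4)$ to the kicks that define $\theta_1$. By (II), the jet of $G$ is a surjective affine function of $b$. Choose $b$ so that it vanishes. The derivative of the jets of $(F_+,G)$ with respect to $(P,b)$ is block triangular with surjective diagonal blocks, so it is onto.

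*Making the schedule monotone.* Add to every $\gamma_{il}$ one constant $\bar\gamma$, chosen so that all of them are nonzero and have the sign of $\kappa$. We have

$$\sum_l\sin^2(\theta+l\pi/4)=4,\qquad\sum_lW(\theta+l\pi/4)=0 .$$

The only effect is therefore a shift of $J$ by $-4\bar\gamma$ in each block. Compensate by giving drift $i$ the phase $\phi_i=4i\bar\gamma s_i$. Then $F_+$ and $G$ are unchanged as functions of $(y,P,b)$.

Now keep all phases fixed and apply the implicit function theorem. For all small $(a,\beta)$ and all small changes of the parameters $s$, some nearby $(P,b)$ makes both jets vanish. The signs of the $\gamma_{il}$ are preserved.

Fix a small $\beta$ with the sign of $\kappa$. Then every $\beta\gamma_{il}$ is positive, so every brake is physical. In Eq. (D3) we can choose $t\ge0$ to give the required $\phi$ exactly and the required $s\ge0$ up to $O(a^2)$. For small $a$ this change of $s$ is allowed. We obtain a lens with a fixed number of steps, with $g\ge c_N$ and $S\le C_Na^{-2}$. By Taylor's theorem, $|F_\pm(y)|\le C_N|y|^N$ for small $y$, uniformly in $a$.

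If $\chi'(\zeta)-\chi'(-\zeta)$ vanishes to infinite order, omit $G$ and $b$ from the argument. Then $F_--F_+=O(a^N)$, and so $|F_\pm|\le C_N(|y|^N+a^N)$.

A particle released at $x$ has $y=\beta^{-1}\log(|\zeta(x)|/a)$, so $|y|\le C_N(d+a)$. Its final position satisfies $|X|\le C|F_\pm(y)|$. This proves the focusing bound.

For the aperture, take $q=q_0(r/a)$, with $v=\xi$ before the first brake. Here $q_0$ is smooth, is supported in $[\frac12,2]$, and equals 1 near 1. Rays from its support stay in $c_Na\le r\le2a$. On this annulus the change of variables between $(x,v)/a$ and $(\log(r/a),\theta)$ has bounded derivatives of every order, in both directions.

A free motion with $t\le C_Na^{-2}$ is a shear with bounded derivatives in the second set of variables, because $\omega(r)-1=O(r^2)$. Brakes, and the passage between $v$ and $\xi$, are linear maps of bounded distortion in the first set. There are at most $C_N$ factors in all. The transported functions $q$ and $Xq$ therefore have $C^k$ norms at most $C_Na^{-k}$, and for small $a$ their supports lie in $[-1,1]^2$. ∎
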